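# Tight Lower Bounds for Proposal-Based Matching under Anchor Workers and Transitive Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many proposals are needed to reach a stable many-to-one matching when preferences are complementary and firms may disagree with workers. Iwase, Rastegari, Stein, and Gerding (2026) showed that their algorithm CDAR finds a stable matching whenever every firm has an anchor worker and the workers share a ranking of allocations. With $N$ firms and $m$ ranks, their potential function bounds the number of accepted proposals by $\binom{N+m}{N}$.

Under the same assumptions, we show that the exact worst case is $\binom{N+m-1}{m}$. A market of size polynomial in $N$ and $m$ attains it for every order of proposers. So does an instance of their traffic application, on a network that grows with $N$ and $m$. The same number is the exact query complexity for arbitrary randomized algorithms that learn from firms' best responses to tentative matchings, on markets with polynomially many workers and possibly exponentially many coalitions. Finally, although explicitly listed markets can be solved greedily, predicting the output of CDAR is PSPACE-complete, and W[1]-hard in $m$, even with at most two coalitions per firm.

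## 1 Introduction

When a firm hires a team or a vehicle reserves a route, the options are often too numerous to report. Proposal-based algorithms suit such settings because a firm reveals only what it wants next. In Deferred Acceptance (Gale and Shapley 1962), a rejection is final, and this keeps the process short. Under complementarities, a team can dissolve and release workers who rejected earlier offers, so firms may have to propose again.

Iwase et al. (2026), building on Pycia (2012), gave conditions under which such a process ends. Each firm must have an *anchor worker* belonging to all its feasible coalitions, and the workers' preferences must satisfy *Transitive Alignment* (TA). Firms' preferences are unrestricted. Their algorithm is Combinatorial Deferred Acceptance with Reproposals (CDAR). An $N$-digit potential bounds its accepted proposals by $\binom{N+m}{N}$, which puts a factor $N^m$ into their running time for traffic assignment. They give no lower bound. The factor might therefore come from the analysis, from a poor order of proposers, or from how little CDAR remembers.

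Results for related models suggest that it could be removed. In one-to-one markets with a ranking shared by both sides, random improvement dynamics converge in expected polynomial time (Ackermann et al. 2011). In coalition formation with a ranking shared by all agents, polynomially short paths to stability exist even under a broad class of constraints (Hoefer and Wagner 2014). The exponential examples in that work impose external rules on which coalitions may form. An algorithm that posts matchings and observes blocking pairs needs only polynomially many trials in one-to-one markets (Bei, Chen, and Zhang 2013), and also in many-to-many markets with responsive preferences (Emamjomeh-Zadeh, Gonczarowski, and Kempe 2020).

In this paper, we show that the factor $N^m$ is unavoidable for processes driven by best responses. A firm that prefers what workers rank low withholds its better offers until all its worse offers are unavailable. We use this to make the market count through the values of the potential, one at a time.

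**Contributions.** All results assume the anchor condition and TA. Write
$$B(N,m)=\binom{N+m-1}{m}.$$

- We prove that CDAR accepts at most $B(N,m)$ proposals. We construct a polynomial-size market in which it accepts exactly that many under every proposal sequence (Theorem 1).
- We prove that $B(N,m)$ best-response queries are necessary and sufficient when coalitions are not listed, even with randomization and unlimited memory. If choice-function queries are also allowed, at least $B(N,m-1)-1$ are still necessary (Theorem 2).
- We prove that predicting the output of CDAR is PSPACE-complete and W[1]-hard in $m$, even when firms have at most two coalitions and the output is independent of the proposal sequence (Theorem 3).
- We transfer the exact count and the PSPACE-hardness to the traffic application, on polynomial-size networks that need not be planar (Theorem 4).

These results concern proposal-based methods. Finding some stable matching in an explicitly listed market is easy (Remark 1).

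## 2 Model

### 2.1 Agents, Allocations, and Ranks

We use the model of Iwase et al. (2026). There are $N$ firms and finitely many workers. Firm $f$ has a family $\mathcal C_f$ of feasible coalitions of workers. An *allocation* is a pair $x=(f,C)$ with $C\in\mathcal C_f$. It gives utility $U_f(x)>0$ to the firm and $V_w(x)>0$ to each $w\in C$. Unmatched agents have utility $0$. We write $[m]=\{1,\dots,m\}$.

**Assumption 1 (Anchor worker).** Every firm $f$ has a worker $a_f$ who belongs to all coalitions in $\mathcal C_f$.

**Assumption 2 (Transitive Alignment).** Allocations have *ranks* $\chi(x)\in[m]$ such that, whenever $w$ belongs to both $x$ and $y$,
$$V_w(x)\ge V_w(y)\iff\chi(x)\ge\chi(y).$$

A market satisfying both assumptions is an *$(N,m)$-market*.

### 2.2 Stability and Best Responses

Two allocations *conflict* if they share a worker. In particular, any two allocations of one firm conflict. A *matching* is a set of pairwise nonconflicting allocations.

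**Definition 1 (Blocking and stability).** An allocation $y$ is *acceptable* at a matching $\mu$ if every member of $\mu$ that conflicts with $y$ has rank less than $\chi(y)$. It *blocks* $\mu$ if, in addition, its firm strictly prefers it to what that firm holds in $\mu$. A matching is *stable* if no allocation blocks it.

By TA, acceptability says exactly that all workers of $y$ strictly gain.

**Definition 2 (Best response).** A *best response* of $f$ is a blocking allocation of $f$ that maximizes $U_f$. To *execute* it is to add it to the matching and remove the allocations that conflict with it.

We often specify a market by its allocations, their ranks, the firms' preferences, and a symmetric conflict relation between allocations of different firms. Every such specification can be realized. Give each firm a private anchor, each allocation a private worker, and each conflicting pair a shared worker, and set $V_w=\chi$.

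**Remark 1.** The classical greedy argument for common rankings (Farrell and Scotchmer 1988) applies here. Scan the allocations by nonincreasing rank, and keep each one that conflicts with none already kept. No allocation is acceptable at the result, so it is stable. This method needs access to the allocations by rank and ignores the firms' preferences.

### 2.3 CDAR

CDAR starts from the empty matching. It calls firms according to a *proposal sequence*, in which every firm occurs infinitely often. A called firm proposes its favorite coalition that is not currently *barred*, provided that this improves on what it holds.

If all workers in the coalition strictly gain, the proposal is accepted and executed. Otherwise the coalition is barred and its rejectors are recorded. After each proposal, unemployed workers are deleted from all records, and any coalition whose record is empty becomes unbarred. The algorithm stops when no firm can propose.

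**Lemma 1.** *Every proposal accepted in CDAR is a best response. From an unstable matching, CDAR eventually accepts another proposal. At a stable matching, it eventually stops.*

The proof is in Appendix A. We count accepted proposals, since these are what the potential of Iwase et al. measures. Lower bounds on this count also apply to the running time.

## 3 Convergence of CDAR

In this section, we determine the worst case exactly.

**Theorem 1 (Exact worst case).** *Let $N\ge2$ and $m\ge1$.*

*(a) In an $(N,m)$-market, every sequence of best responses has length at most $B(N,m)$.*

*(b) There is an $(N,m)$-market with $m\binom N2+1$ coalitions per firm and polynomially many workers in which CDAR accepts exactly $B(N,m)$ proposals under every proposal sequence.*

Both parts use the same list. Put $n=N-1$ and $B=B(N,m)$. There are exactly $B$ nonincreasing sequences over $[m]$ of length at most $n$. Order them lexicographically, with a proper prefix preceding its extensions:
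$$()=\sigma^0<\sigma^1<\dots<\sigma^{B-1}=(m,\dots,m).$$
For a sequence $\sigma$, let $p_r$ be the number of its entries that are at least $r$. If $\sigma$ is not last, its successor is
$$(\sigma_1,\dots,\sigma_{p_r},r),\qquad\text{where $r$ is the least rank with }p_r<n.\tag{1}$$
Thus a short sequence is extended by a $1$. In a sequence of length $n$, the first minimum entry is increased and everything after it is deleted.

### 3.1 Upper Bound

Fix a sequence of best responses. At any moment, call a past execution *standing* if no later execution has had a higher rank.

**Lemma 2.** *The allocation of a standing execution is still held, and its firm has no blocking allocation.*

*Proof.* Suppose that $f$ executed $x$ at step $t$ and that this execution is standing. Every execution from step $t$ onward has removed only allocations of rank less than $\chi(x)$. Hence $x$ is still held. So is every allocation of rank greater than $\chi(x)$ that was held just before step $t$.

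Suppose that an allocation $y$ of $f$ now blocks. It conflicts with $x$ through the anchor, so $\chi(y)>\chi(x)$. Any allocation that made $y$ unacceptable just before step $t$ would therefore still be held. Thus $y$ was acceptable then. Since $U_f(y)>U_f(x)$, this contradicts the choice of $x$ as a best response. ∎

*Proof of Theorem 1(a).* The ranks of the standing executions, in chronological order, form a nonincreasing sequence. An execution of rank $r$ deletes the entries below $r$ and appends $r$, so the sequence increases lexicographically at every step.

By Lemma 2, standing executions belong to distinct firms, none of which can move. Just before any step, the sequence therefore has length at most $N-1$. There are only $B$ such sequences. ∎

### 3.2 A Market Attaining the Bound

In the *counter market*, every firm has one allocation for each *role*
$$(r,s,k),\qquad r\in[m],\quad 1\le s\le k\le n,$$
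and one further allocation $\bot$.

- Role $(r,s,k)$ has rank $r$, and $\bot$ has rank $1$.
- Every firm prefers lexicographically smaller roles and ranks $\bot$ last.
- Allocations of different firms with roles $(r,s,k)$ and $(r',s',k')$ conflict exactly when
$$k=k',\qquad\text{or}\qquad r\ne r'\ \text{ and }\ [s,k]\cap[s',k']\ne\emptyset.$$
- The allocation $\bot$ conflicts with no allocation of another firm.

One can read $r$ as a wage, which firms want low and workers want high. The index $k$ is one of $N-1$ positions for which the $N$ firms compete.

*Proof of Theorem 1(b).* Say that a matching *represents* $\sigma$ if it consists of one allocation with role $(\sigma_i,s_i,i)$ for each index $i$ of $\sigma$, where $s_i$ is the first index at which the value $\sigma_i$ occurs. We prove by induction that, after $j\le B-1$ acceptances, the matching represents $\sigma^j$ and all its members come from standing executions. This holds for $j=0$.

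Suppose that it holds for $\sigma=\sigma^j$. By Lemma 2, only unmatched firms can move, and at least one firm is unmatched. The held roles of rank at least $r$ occupy positions $1,\dots,p_r$. The intervals of those of rank greater than $r$ cover exactly the positions $1,\dots,p_{r+1}$. Hence role $(r,s,k)$ of an unmatched firm is acceptable if and only if
$$k>p_r\quad\text{and}\quad s>p_{r+1}.$$
If $j<B-1$, every unmatched firm therefore has the best response
$$(r,\ p_{r+1}+1,\ p_r+1),$$
where $r$ is the least rank with $p_r<n$.

If $r=1$, executing it removes nothing. If $r>1$, the held roles in positions $p_r+1,\dots,n$ all have rank $r-1$. Their intervals all start at $p_r+1$, so all of them are removed. In both cases the new matching represents the successor (1). It contains no rank below $r$, so all its members come from standing executions.

At $\sigma^{B-1}$, no role is acceptable and the remaining firm takes $\bot$. By Lemma 1, CDAR makes all these $B$ acceptances, whatever the proposal sequence. By part (a), it makes no more. ∎

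**Example 1.** For $N=3$ and $m=2$, the six acceptances are
$$(1,1,1),\ (1,1,2),\ (2,1,1),\ (1,2,2),\ (2,1,2),\ \bot.$$
The third removes the first two, and the fifth removes the fourth.

In general $B(N,m)\ge N^m/m!$, and $B(N,N)=\Theta(4^N/\sqrt N)$.

## 4 Computational Complexity

Theorem 1 rules out an improvement by scheduling. In this section, we consider using the firms' proposals in a different algorithm, and computing the output of CDAR without running it.

### 4.1 Query Complexity

An algorithm knows the agents and learns about the market through the following queries.

**Definition 3 (Queries).**

- A *trial* submits at most one coalition per firm. If these form a matching, the answer gives a best response for every firm that has one. Otherwise the answer is "invalid".
- A *successor query* $(f,C)$ returns the coalition following $C$ in the preference order of $f$, or reports that $C$ is infeasible or last. Ties are broken in a fixed way.
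- A *value query* $(f,C)$ reports whether $C$ is feasible and, if so, the rank and all utilities of $(f,C)$.
- A *choice query* $(f,S)$ returns the favorite feasible coalition of $f$ within the worker set $S$, if there is one.

We call trials and successor queries *proposal queries*. The matchings submitted in different trials need not be related in any way.

**Theorem 2 (Query complexity).** *Let $N\ge2$ and $m,\lambda\ge1$.*

*(a) A stable matching of any $(N,m)$-market can be found with at most $B(N,m)$ trials.*

*(b) There is a distribution over $(N,m)$-markets with $O(N^3m^2+N\lambda)$ workers that has the following property. Suppose that a randomized algorithm makes at most $Q$ proposal and value queries, of which fewer than $B(N,m)$ are proposal queries. Then it outputs a stable matching with probability at most $2N(Q+1)2^{-\lambda}$.*

*(c) For $m\ge2$, statement (b) holds with choice queries also allowed among the $Q$ queries, if $B(N,m)$ is replaced by $B(N,m-1)-1$. In this case the feasible coalitions can be fixed and known in advance.*

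For example, with $\lambda=3(N+m)$ and $Q\le2^{N+m}$, the success probability is at most $2^{-(N+m)}$. Counting one trial per acceptance, the best-response process that CDAR implements is thus exactly optimal in the worst case.

*Proof sketch.* Part (a) follows from Theorem 1(a). For the lower bounds, a coalition encodes a sequence $\sigma^j$ and a random password. Coalitions of different firms are compatible exactly when one sequence is a proper prefix of the other. Firms prefer earlier sequences, and an unmatched firm can always propose the successor of the longest sequence held. Each proposal query therefore reveals at most one new password, while every stable matching uses the last one. Hiding a chain behind random labels is a standard oracle technique; the work lies in making every matching of known coalitions uninformative beyond the next link. Appendix B gives the complete proof. ∎

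**Remark 2.** The restriction on queries is necessary. If a firm can be asked for a coalition of rank at least $r$ within a given worker set, the greedy method of Remark 1 needs at most $Nm$ such questions. A trial can raise the workers' demands only through offers that they hold simultaneously.

### 4.2 Predicting the Output

The *prediction problem* takes an explicitly listed $(N,m)$-market with strict firm preferences and an allocation. It asks whether that allocation belongs to the output of CDAR when firms are called in cyclic order.

**Theorem 3 (Prediction).** *The prediction problem is PSPACE-complete, and it is W[1]-hard with parameter $m$. Unless the Exponential Time Hypothesis (ETH) fails, no algorithm solves it in time $g(m)|I|^{o(m)}$, where $|I|$ is the input size and $g$ is computable. The hardness statements hold even when every firm has at most two coalitions, all preferences are strict, and all proposal sequences give the same output.*

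*Proof sketch.* Give a firm a favorite allocation of the lowest rank and a second allocation of higher rank. It takes the second only when a rival makes the first unavailable, and its anchor then prevents a voluntary return. One allocation can thus trigger another without sharing a worker with it. Hoefer and Wagner (2014) impose such non-overlapping generation rules externally to obtain exponentially long sequences. Here they arise from misalignment alone. We use them to evaluate a quantified formula with four ranks per quantifier. Appendix C gives the complete proof. ∎

## 5 Lower Bounds in the Traffic Application

We use the traffic model of Iwase et al., with the following explicit timing conventions. The road network is an undirected graph with vertex set $\mathcal V$. Each edge has a positive rational length and a nonnegative integer pedestrian count.

A *trip* of vehicle $f$ consists of one of its $K$ shortest simple routes from $O_f$ to $D_f$ and a nonnegative integer departure delay, up to a finite horizon. The vehicle travels at unit speed without stopping. It occupies its anchor slot $(O_f,0)$, and the slot $(v,\lfloor t\rfloor)$ whenever it reaches a vertex $v$ at time $t$. Vehicles prefer earlier exact arrival times. Slots, which are the workers, prefer routes with fewer pedestrians in total.

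For this application, Iwase et al. state the running-time bound $O(K(|\mathcal V|^3+N|\mathcal V|)N^m)$.

**Theorem 4 (Traffic).**

*(a) For all $N\ge2$ and $m\ge1$, there is an instance with $N$ vehicles, $K=m\binom N2+1$, $|\mathcal V|=O(m^2N^6)$, and pedestrian totals in $\{0,\dots,m-1\}$, on which CDAR accepts exactly $B(N,m)$ proposals under every proposal sequence. The count is unchanged if all simple routes are allowed.*

*(b) Predicting the output of CDAR on traffic instances is PSPACE-hard, even with $K=3$.*

*Proof sketch.* Draw each allocation of firm $f$ as a straight road of slope $f$. Put an intersection where two conflicting roads cross, and an overpass at every other crossing. A small quadratic perturbation of the lengths makes each vehicle's own roads its shortest routes, in the required order. Appendix D gives the complete proof. ∎

Since $B(N,m)\ge N^m/m!$, the running time of CDAR has no bound of the form $g(m)\cdot\mathrm{poly}(N,|\mathcal V|,K)$. The next observation shows that the network must grow for this to happen.

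**Proposition 1.** *In an $(N,m)$-market whose coalitions have at most $s$ workers, CDAR accepts at most $N(1+s+\dots+s^{m-1})$ proposals.*

*Proof.* Give rank $r$ the weight $b_r=1+s+\dots+s^{r-1}$, and put $b_0=0$. An acceptance of rank $r$ removes at most $s$ allocations, all of lower rank. It raises the weight of the matching by at least $b_r-sb_{r-1}=1$. That weight never exceeds $Nb_m$. ∎

On a fixed network with fixed pedestrian counts, the number of acceptances is therefore $O(N)$.

## Conclusion

Under the anchor condition and TA, the worst-case number of proposals accepted by CDAR is exactly $\binom{N+m-1}{m}$. No proposal sequence lowers it, and no algorithm guided by best responses to tentative matchings needs fewer queries in the worst case. Computing the output of CDAR by other means is PSPACE-hard.

Two questions remain. First, our road networks need not be planar, and we do not know whether the same behavior occurs on grids with unit lengths. Second, our instances are adversarial, and the expected number of proposals under random pedestrian counts is open.

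## Appendix A: Proof of Lemma 1

Every barred coalition is unacceptable. Indeed, it has a recorded rejector who has been employed after every proposal since the rejection. At each such proposal, that worker either kept its allocation or accepted a strictly better one. It would therefore still reject.

An accepted proposal is its firm's favorite unbarred coalition, so it is also a favorite acceptable one. Hence it is a best response. Likewise, CDAR cannot stop while an allocation blocks.

Unemployed workers reject nothing, so a rejected coalition stays barred until at least the next acceptance. Only finitely many rejections can therefore occur in a row. Since every firm is called infinitely often, CDAR eventually accepts another proposal or stops. At an unstable matching it cannot stop, and at a stable matching it cannot accept. ∎

## Appendix B: Proof of Theorem 2

For part (a), start from the empty matching. Repeatedly submit the current matching and execute one returned best response. Stop when none is returned or after $B(N,m)$ executions. By Theorem 1(a), the result is stable.

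We prove parts (b) and (c) together.

**Nodes.** In case (b), put $T=B(N,m)$. The nodes are $\sigma^1,\dots,\sigma^{T-1}$ from Section 3, followed by $\sigma^T=(m,\dots,m,1)$ of length $N$. The rank of a node is its last entry.

In case (c), put $T=B(N,m-1)-1$. The nodes $\sigma^1,\dots,\sigma^T$ are the nonempty sequences of Section 3 with $m-1$ in place of $m$. The rank of a node is its last entry plus one.

In both cases, if $\sigma^{j+1}$ ends in $r$, then it consists of the entries of $\sigma^j$ that are at least $r$, followed by $r$.

**Candidates.** For every firm $f$, node $\sigma$, and string $\pi\in\{0,1\}^\lambda$, define a *candidate* of $f$ with these workers:

- the private anchor $a_f$;
- a private worker $(f,i,\pi_i)$ for each $i\le\lambda$;
- a worker $(\{f,g\},|\sigma|)$ for each firm $g\ne f$;
- a worker named by the unordered pair $\{(f,i,\sigma_i),(g,i,b)\}$, for each $g\ne f$, $i\le|\sigma|$, and $b\in[m]\setminus\{\sigma_i\}$.

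There are $O(N^3m^2+N\lambda)$ workers, and a candidate's workers determine its node and string. Candidates of different firms conflict exactly when their nodes have equal length or differ in a common position. Thus they are compatible exactly when one node is a proper prefix of the other.

**Markets.** Draw passwords $\pi^1,\dots,\pi^T\in\{0,1\}^\lambda$ independently and uniformly. A candidate with node $\sigma^j$ and string $\pi^j$ is *genuine of index $j$*. For $0\le t\le T$, define a market $M_t$ with $V_w=\chi$ as follows.

- Genuine candidates of index $j\le t$ are *active*. They are feasible, have the rank of their node, and give their firm utility $T+1-j$.
- In case (b), all other candidates are infeasible.
- In case (c), all other candidates are feasible and have rank $1$. Their firm utilities are distinct numbers greater than $T$, fixed for each candidate independently of the passwords.

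Only candidates can be feasible. The random market of the theorem is $M_T$.

Let $\mathcal H_t$ be the set of genuine candidates of index greater than $t$. The market $M_t$ depends only on $\pi^1,\dots,\pi^t$, and it agrees with $M_T$ outside $\mathcal H_t$. In $M_T$, every firm ranks its members of $\mathcal H_t$ below all its other allocations.

**Lemma 3.** *Let $\mu$ be a matching of $M_t$, and let $j$ be the largest index of an active member, or $0$ if there is none. If $j<t$, then some firm is unmatched, and every unmatched firm blocks with its genuine candidate of index $j+1$.*

*Proof.* The nodes in $\mu$ have distinct lengths. None has length $N$, since such a node occurs only in case (b), at index $T>j$. Hence some firm is unmatched.

The nodes of active members are prefixes of $\sigma^j$. Let $r$ be the last entry of $\sigma^{j+1}$. A prefix of $\sigma^j$ ending in an entry at least $r$ is a proper prefix of $\sigma^{j+1}$, so it causes no conflict. All other active members have lower rank than $\sigma^{j+1}$. Inactive members occur only in case (c), where they too have lower rank. ∎

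In particular, every stable matching of $M_T$ contains a genuine candidate of index $T$.

**A simulated run.** Fix the algorithm's random choices, and enforce its query limits on every run. When $t$ proposal queries have already been made, answer a value or choice query according to $M_t$, and a proposal query according to $M_{t+1}$. Call this run *lucky* if either of the following occurs:

- a query or the output, issued after exactly $t$ proposal queries, names a member of $\mathcal H_t$;
- an answer computed in some $M_s$ names a member of $\mathcal H_s$.

The worker set in a choice query is not regarded as naming a candidate.

In the first case, the run up to that point is determined by $\pi^1,\dots,\pi^t$. In the second, it is determined by $\pi^1,\dots,\pi^s$. Each named pair is therefore in the relevant hidden set with probability at most $2^{-\lambda}$. At most $2NQ+N$ pairs are named, so the run is lucky with probability at most $2N(Q+1)2^{-\lambda}$.

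Suppose that the run is not lucky. We check that a query issued after $t$ proposal queries receives the answer it would receive in $M_T$.

- *Value query.* It names no member of $\mathcal H_t$, so the markets agree.
- *Choice query.* This occurs only in case (c), where the feasible sets agree. The simulated answer, if any, is outside $\mathcal H_t$. It remains best when $\mathcal H_t$ is moved to the bottom of the firm's order.
- *Successor query.* The named pair is outside $\mathcal H_t$, so its feasibility agrees. If feasible, it is not last in $M_{t+1}$, because the last candidate is genuine of index $t+1$. Its simulated successor is outside $\mathcal H_{t+1}$, so it is also its successor in $M_T$.
- *Trial.* The submitted pairs are outside $\mathcal H_t$, so validity agrees. If they form a matching, the blocking allocations outside $\mathcal H_{t+1}$ agree too. In $M_T$, a matched firm prefers no member of $\mathcal H_{t+1}$ to what it holds. An unmatched firm has a blocking allocation outside $\mathcal H_{t+1}$ by Lemma 3. Thus no best response in $M_T$ lies in $\mathcal H_{t+1}$. None does in $M_{t+1}$ either, since the run is not lucky. The answers coincide.

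The true run therefore equals the simulated run. It makes $t<T$ proposal queries, and its output avoids $\mathcal H_t$. The output contains no genuine candidate of index $T$, so it is not stable. Averaging over the algorithm's random choices completes the proof. ∎

## Appendix C: Proof of Theorem 3

CDAR terminates and can be simulated in polynomial space, so the problem is in PSPACE.

**Signal systems.** A *signal system* consists of signals with ranks at least $2$ and a symmetric conflict relation, in which conflicting signals have different ranks. All signals are initially off. One *start signal* is always *triggered*. Every other signal has a set of other signals as its triggers, and is triggered when at least one of them is on.

A signal is *enabled* if it is off, is triggered, and conflicts with no higher-ranked signal that is on. *Firing* an enabled signal turns it on and turns off all signals that conflict with it.

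Create one firm for each signal $X$, with an allocation $X$ having that signal's rank and conflicts. Unless $X$ is the start signal, give the firm a second, *idle* allocation, which it prefers. The idle allocation has rank $1$ and, among other firms' allocations, conflicts exactly with the triggers of $X$. In the realization of Section 2.2, all preferences are strict.

Regard $X$ as on when its allocation is held. A matched firm never blocks: either it holds its favorite allocation, or its anchor rejects the idle one. An unmatched firm whose signal is untriggered has the idle allocation as its best response, and executing it removes nothing. A firm whose signal is off and triggered is necessarily unmatched. It blocks, with $X$, exactly when $X$ is enabled.

By Lemma 1, CDAR therefore performs a maximal firing sequence. At the end, the firm of an off signal is idle exactly when that signal is untriggered. If the maximal firing sequence is unique, all proposal sequences give the same output.

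**The formula.** Consider
$$\mathsf Q_kz_k\cdots\mathsf Q_1z_1\ \psi(z_1,\dots,z_k),\qquad z_i\in[q].$$
Here $\psi$ is given by a branching program. This is an acyclic digraph with one source and two sinks, labeled $0$ and $1$. Each nonsink node tests a variable and has one outgoing arc for each value. Put $d_i=1$ if $\mathsf Q_i$ is existential and $d_i=0$ otherwise.

Level $0$ has one signal for each arc and two signals $\mathrm{Res}_0^0,\mathrm{Res}_0^1$, all of rank $2$. An arc is triggered by the arcs entering its tail, except that arcs leaving the source are triggered by the signals $\mathrm{Val}_{1,t}$ below. The signal $\mathrm{Res}_0^b$ is triggered by the arcs entering sink $b$.

For $1\le i\le k$, level $i$ has the following signals. The last column lists all conflicts with signals of lower rank.

| Signal | Rank | Triggers | Lower-ranked conflicts |
|---|---|---|---|
| $\mathrm{Hit}_i$ | $4i-1$ | $\mathrm{Res}_{i-1}^{d_i}$ | none |
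| $\mathrm{Miss}_{i,t}$, $t\le q$ | $4i-1$ | $\mathrm{Res}_{i-1}^{1-d_i}$ | none |
| $\mathrm{Val}_{i,t}$, $t\le q$ | $4i$ | all $\mathrm{Val}_{i+1,t'}$ if $t=1$; $\mathrm{Done}_{i,t-1}$ otherwise | for each $t'\ne t$, $\mathrm{Miss}_{i,t'}$ and the arcs for $z_i=t'$ |
| $\mathrm{Erase}_{i,t}$, $t<q$ | $4i+1$ | $\mathrm{Miss}_{i,t}$ | $\mathrm{Val}_{i,t}$ and all signals below level $i$ |
| $\mathrm{Done}_{i,t}$, $t<q$ | $4i+2$ | $\mathrm{Erase}_{i,t}$ | $\mathrm{Erase}_{i,t}$ and $\mathrm{Val}_{i,t}$ |

The start signal is $\mathrm{Val}_{k,1}$. For $i\ge1$, we use the names
$$\mathrm{Res}_i^{d_i}=\mathrm{Hit}_i,\qquad \mathrm{Res}_i^{1-d_i}=\mathrm{Miss}_{i,q}.$$
Level $j$ is *set to $t$* if its on signals are exactly $\mathrm{Val}_{j,t}$ and $\mathrm{Done}_{j,1},\dots,\mathrm{Done}_{j,t-1}$.

**Lemma 4.** *Suppose that every level $j>i$ is set to some $t_j$ and that all signals of levels at most $i$ are off. Let $v$ be the truth value of $\mathsf Q_iz_i\cdots\mathsf Q_1z_1\psi$ when $z_j=t_j$ for $j>i$. Then exactly one signal is enabled at each moment, and it has level at most $i$, until $\mathrm{Res}_i^v$ fires. At that point $\mathrm{Res}_i^{1-v}$ is off, and no signal of level at most $i$ is enabled.*

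*Proof.* While both results of level $j-1$ are off, a level $j$ that is set to $t$ has no enabled signal. Its only triggered off signals are $\mathrm{Val}_{j,t'}$ for $t'<t$, and each is suppressed by $\mathrm{Done}_{j,t'}$. Firing never turns off a higher-ranked signal. The levels above $i$ therefore remain set, with nothing enabled, until a result of level $i$ fires.

We use induction on $i$. For $i=0$, the on Val signals suppress exactly the arcs inconsistent with the assignment. The arcs of the computation path fire in order, followed by $\mathrm{Res}_0^v$.

For $i\ge1$, the only enabled signal is initially $\mathrm{Val}_{i,1}$, and firing it sets level $i$ to $1$. Suppose now that level $i$ is set to $t$ and that all lower levels are off. By induction, the lower levels run until $\mathrm{Res}_{i-1}^u$ fires, where $u$ is the value of the subformula with $z_i=t$. They then have no enabled signal.

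If $u=d_i$, only $\mathrm{Hit}_i$ is enabled. It fires, and $v=d_i$.

Otherwise all Miss signals of level $i$ are triggered, and $\mathrm{Val}_{i,t}$ suppresses all but $\mathrm{Miss}_{i,t}$, which fires. If $t=q$, every value of $z_i$ has given $1-d_i$, so $v=1-d_i$. In both terminal cases, the firing turns nothing off and triggers nothing at levels at most $i$. The conclusion follows.

If instead $t<q$, three further firings are forced.

1. $\mathrm{Erase}_{i,t}$ fires, turning off $\mathrm{Val}_{i,t}$ and all lower levels. It suppresses $\mathrm{Val}_{i,t}$. No lower-level signal, and no Hit or Miss signal of level $i$, is now triggered.
2. $\mathrm{Done}_{i,t}$ fires, turning off $\mathrm{Erase}_{i,t}$. It suppresses both that signal and $\mathrm{Val}_{i,t}$.
3. $\mathrm{Val}_{i,t+1}$ fires, turning off $\mathrm{Miss}_{i,t}$.

Level $i$ is now set to $t+1$ and all lower levels are off, so the argument repeats. ∎

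Apply Lemma 4 with $i=k$. The maximal firing sequence is unique, and the output contains $\mathrm{Res}_k^1$ exactly when the formula is true. The market has polynomial size and $m=4k+2$ ranks.

For $q=2$, a CNF formula has a branching program of linear size. Evaluating quantified CNF formulas is PSPACE-hard (Stockmeyer and Meyer 1973), which proves the first claim.

For a graph on $q$ vertices, make all quantifiers existential and let $\psi$ say that $z_1,\dots,z_k$ are pairwise adjacent. This has a branching program with $O(k^2q)$ nodes. The $k$-Clique problem is W[1]-hard (Downey and Fellows 1995), and under ETH it has no $g(k)q^{o(k)}$-time algorithm for computable $g$ (Chen et al. 2006). The remaining claims follow. ∎

## Appendix D: Proof of Theorem 4

**Lemma 5.** *Take a market specified as in Section 2.2, with allocation set $\mathcal A$ and strict firm preferences. Suppose that each firm's least preferred allocation conflicts with no allocation of another firm. In polynomial time, one can build a network with $O(|\mathcal A|^2)$ vertices in which each allocation $x$ corresponds to an undelayed trip with $m-\chi(x)$ pedestrians. These trips use each vehicle's shortest routes. For every $K\ge\max_f|\mathcal C_f|$, the two instances have the same best-response sequences from the empty matching.*

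*Proof.* **The network.** Number the firms $1,\dots,N$. Assign each allocation $x$ of $f$ a line
$$\ell_x(\tau)=f\tau+c_x.$$
Choose the $c_x$ successively as distinct multiples of $N!$ so that no three lines meet in a point. At most $|\mathcal A|^2$ values are excluded at each choice, so polynomially many bits suffice. Every crossing has an integer abscissa. Choose a positive integer $L$ such that all these abscissas lie in $(-L,L)$.

On each line, place a start vertex at $\tau=-L$ and an end vertex at $\tau=L$. For each conflicting pair of allocations of different firms, place a common vertex where their lines cross. Join consecutive vertices along each line.

Give $O_f$ abscissa $-L-1$ and join it by *entry edges* to the start vertices of $f$. Give $D_f$ abscissa $L+1$ and join it by *exit edges* to the end vertices of $f$. Put $m-\chi(x)$ pedestrians on the exit edge of $x$, and none on other edges. The *road* of $x$ is the route from $O_f$ to $D_f$ along $\ell_x$.

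**The lengths.** Choose rationals $u_x\in[0,1)$ that increase down each firm's preference list. For an edge $e$, let $\Delta_e\ge1$ be the difference between the abscissas of its ends. If $e$ lies on the road of an allocation $x$ of $f$, put
$$h(e)=\begin{cases}P+2f\ell_x(-L)&\text{for the entry edge},\\ P-2f\ell_x(L)+u_x&\text{for the exit edge},\\ f^2\Delta_e&\text{otherwise}.\end{cases}$$
Here $P$ is large enough to make all values nonnegative. Give $e$ length $\Delta_e+\varepsilon h(e)$, where $\varepsilon>0$ is rational and $\varepsilon\sum_eh(e)<1$.

A route from $O_f$ to $D_f$ along which the abscissa increases has length in $[2L+2,2L+3)$. Every other route, and every delayed trip, arrives at time at least $2L+3$.

Consider an increasing route that enters on the road of $x$ and exits on the road of $x'$. Let its interior edges have slopes $g_e$. Then
$$\sum_e\Delta_e=2L,\qquad\sum_eg_e\Delta_e=\ell_{x'}(L)-\ell_x(-L).$$
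The sum of $h$ over the whole route is therefore
$$2P-2Lf^2+u_{x'}+\sum_e(g_e-f)^2\Delta_e.$$
The last sum is a nonnegative integer. It vanishes exactly on the roads of $f$, because the lines of $f$ are disjoint. Hence these roads are the shortest routes of $f$, in its original preference order. Their undelayed trips, which we call *listed*, are preferred to all other trips.

**The dynamics.** Every listed trip through a vertex $v$ of abscissa $\tau$ occupies the slot $(v,\tau+L+1)$. Listed trips thus conflict exactly as their allocations do, and slots compare them by $\chi$.

Suppose that all held trips are listed. A matched vehicle prefers only listed trips to its current one. An unmatched vehicle has an acceptable listed trip, namely its least preferred one. Every best response is therefore listed and agrees with the original market. Induction completes the proof. ∎

For part (a), apply Lemma 5 to the counter market, in which $\bot$ is the required last allocation and $|\mathcal A|=O(mN^3)$. With $K=m\binom N2+1$, the available routes are exactly the roads, so their pedestrian totals lie in $\{0,\dots,m-1\}$. Larger values of $K$ give the same best-response sequences.

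For part (b), take the market of Appendix C. Raise all ranks by one, and give every firm a new least preferred allocation of rank $1$ that conflicts with no other firm. Holding it neither changes which of that firm's original allocations block nor affects any other firm. The firing sequence is therefore unchanged. Every firm now has at most three allocations, and Lemma 5 applies with $K=3$. ∎
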